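# BPO: Resetting at Critical Steps to Remove the Horizon from Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Reasoning trajectories are long, but often only a few of their steps decide the outcome. Yu et al. built a fine-tuning method, GPO, on this observation and bounded its regret under step-wise concentrability. Their bound, like the others in this setting, is still polynomial in the horizon $H$. We introduce **B**ackward **P**ivotal **O**ptimization (BPO), whose rollout complexity depends on $H$ only through logarithms. BPO overrules the reference policy only when the estimated gain exceeds a threshold, and it resets to the steps where this happens. Suppose the target policy departs from the reference at $\kappa$ steps on average and has step-wise concentrability $w$. With a critic class of log-cardinality $d$, BPO comes within $\varepsilon$ of the target using
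$$\widetilde O\Big(\frac{\kappa wd}{\varepsilon^2}\,\min\Big\{H,\ d+\frac\kappa\varepsilon\Big\}\Big)$$
rollouts. Transitions may be stochastic, the critical steps are unknown, and the class needs to contain only the advantage function of the returned policy. We also prove that $\widetilde\Omega(\kappa wd/\varepsilon^2)$ rollouts are necessary, even with arbitrary resets.

## 1 Introduction

A policy trained on outcome rewards must work out which of its many decisions mattered. Resets help: the learner returns to an intermediate state, acts differently, and compares the results. GPO [1] resets to steps of large advantage, on the premise that a few steps carry most of the signal.

The theory of GPO does not yet reflect this premise. As printed, the right-hand side of its main theorem [1, Theorem 5.2] grows with the number $T$ of iterations. Dividing by $T$ and carrying the square root through the regression step of the proof gives the intended bound on average regret,
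$$\widetilde O\Big(H\sqrt{\log|\mathcal A|/T}+H\sqrt{w_{\max}\log|\mathcal F|/K}\Big),\tag{1}$$
where returns lie in $[0,1]$ and each iteration uses $K$ rollouts. Accuracy $\varepsilon$ then calls for order $H^4/\varepsilon^4$ rollouts, even when only one step matters.

We show that the horizon can be replaced by the number of steps at which the reference policy has to be corrected. Between two corrections, the new policy behaves like the reference, so one rollout carries information about that whole stretch. Corrections that each gain at least $\lambda$ can occur only about $1/\lambda$ times along a reference trajectory. The difficulty is that each correction changes which earlier steps are worth correcting. We resolve this with one backward sweep whose number of phases does not depend on $H$.

Our contributions are as follows.

- **A horizon-free guarantee.** Theorem 5.3 is, to our knowledge, the first rollout bound that is polylogarithmic in $H$ under step-wise single-policy concentrability, with general function approximation and without Bellman completeness or a model class.
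- **A better worst case.** Without any sparsity, $\kappa=H$ is valid, and the theorem replaces $H^4/\varepsilon^4$ by $H^2/\varepsilon^2$. It does not depend on $|\mathcal A|$.
- **Less realizability.** We need the advantage function of one policy, whereas (1) needs the $Q$-functions of all $T$ iterates.
- **A lower bound.** Theorem 5.4 shows that the factor $\kappa wd/\varepsilon^2$ is unavoidable up to logarithms.

## 2 Related Work

**Policy Optimization with Resets.** Resets go back to conservative policy iteration [2] and PSDP [3]. The analysis in [1] follows that of DR-PO [4]. Mhammedi et al. [5] and Xi and Xie [6] use repeated resets to estimate Bellman errors. The table lists the relevant bounds without logarithmic factors.

| Result | Policies covered | Realizability | Rollouts or resets |
|---|---|---|---|
| GPO [1], read as (1) | one | $Q^\pi$, all iterates | $H^4w_{\max}d/\varepsilon^4$ |
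| DR-PO [4] | one | $Q^\pi$, all iterates | $H^5wd/\varepsilon^4$ |
| PSDP with regression (routine analysis, uniform reference) | one | $Q^\pi$, output | $H^3wd/\varepsilon^2$ |
| Xi and Xie [6] (discounted) | all, with constant $C$ | $Q^*$ | $HCd/\varepsilon^2$ |
| **Theorem 5.3** | one | advantage, output | $\kappa\min\{H,d+\kappa/\varepsilon\}\,wd/\varepsilon^2$ |

A reset in [6] costs one transition, while one of our rollouts can cost $H$. That result also has different assumptions, so neither implies the other.

**Critical Steps.** The work closest in aim is that of Samanta et al. [7]. They show that an oracle for improvable states makes one step of conservative policy iteration cheaper. We use no such oracle and prove a global guarantee. Our rule for overruling a default policy comes from lazy MDPs [8]. Weisz et al. [9] skip states at which actions barely matter, in a linear setting.

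**Horizon-Free Learning.** Horizon-free bounds are known for tabular problems [10] and for realizable model classes [11]. One can also treat a whole response as a single action, as in [12]. That approach pays for trajectory-level coverage, which can be exponential in $\kappa$ when $w$ is constant. Jia et al. [13] pass from step-wise to trajectory-level quantities at a cost polynomial in $H$. Our Lemma 2 plays a similar role and pays $\kappa$.

**Techniques We Borrow.** Regressing a return on a sum of centered advantages is direct advantage estimation [14]. The backward sweep is from PSDP, and freezing verified parts of a policy appears in [15]. Our progress measure is that of weighted majority [16]. Procedure-II combines PSDP with online regression [17] on differences of returns [18]. The lower bound hides a multi-task bandit [19] behind a random decoder, a standard device [20]. A related offline lower bound appears in [21].

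## 3 Preliminaries

**Markov decision process.** We consider a finite MDP with disjoint layers $\mathcal S_0,\dots,\mathcal S_{H-1}$, action set $\mathcal A$, and unknown stochastic transitions. Rewards are nonnegative, and their total is at most $1$ on every trajectory. We write $J(\pi)$ for the expected return and $V^\pi,Q^\pi$ for the value functions. A *rollout* starts from the initial distribution or from a previously visited state and runs to the end. It reveals the states visited and the total reward collected.

**Reference and target.** The learner knows a reference policy $\pi_{\rm ref}$ and competes with an unknown policy $\pi^*$, which need not be optimal. Let $\mu$ and $\mu^*$ denote their probabilities of visiting a state or a state-action pair. Let $\mathrm{TV}(s)$ be the total variation distance between $\pi^*(\cdot|s)$ and $\pi_{\rm ref}(\cdot|s)$.

**Critics.** The learner has a finite class $\mathcal F$ of functions $\mathcal S\times\mathcal A\to[0,1]$, each defined on all layers. Put $d=1+\lceil\log|\mathcal F|\rceil$. For any $f$, let
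$$\bar f(s,a)=f(s,a)-\mathbb E_{b\sim\pi_{\rm ref}(\cdot|s)}f(s,b).$$
We write $x\wedge y=\min\{x,y\}$.

## 4 Method

BPO takes $\varepsilon,\delta\in(0,1)$ and the bounds $w,\kappa,k$ of Section 5, where $k=H$ is always allowed. For a large absolute constant $C_0$, set
$$\lambda=\frac{\varepsilon}{8\kappa},\quad \Lambda=k\wedge\frac\kappa\varepsilon,\quad L=\Big\lceil C_0\log\frac{2Hwd}{\varepsilon\delta}\Big\rceil,\quad B=2L\Big\lceil\frac8{\lambda^2}\Big\rceil,\quad D=1+\frac{7\Lambda}d,$$
$$\eta=\frac1{128L^2},\quad \beta=\frac1{100(L+1)},\quad \alpha=\frac{\varepsilon\lambda}{2\cdot10^5Lwd},\quad n=\Big\lceil\frac{3000}{\beta\eta\alpha}\Big\rceil .$$

**Identifying Critical Steps.** A function $g$ defines a policy $\pi_g$. It draws a proposal $a\sim\pi_{\rm ref}(\cdot|s)$ and plays
$$\hat a=\arg\max_b\{g(s,b)-\lambda\mathbf 1[b\ne a]\}.$$
Ties favor $a$ and are otherwise broken in a fixed order. A step is *critical* if $\hat a\ne a$. On a reference trajectory we regard each action $a_h$ as a proposal and mark critical steps in the same way, although the trajectory continues with $a_h$. We measure errors at a state by
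$$\|e\|_s^2=\mathbb E_{a\sim\pi_{\rm ref}(\cdot|s)}\big[e(s,a)^2+e(s,\hat a)^2\big],$$
where $\hat a$ refers to the current $g$.

**Learning from Resets.** Fix a window of layers $I=[u,t)$ and a policy $\pi$ equal to $\pi_g$ on $I$. A *probe* is a rollout of $\pi$ that starts in $I$, possibly with a different law for its first action. Let $z_h$ be its action at step $h$, drawn from the known law $\nu_h$, and let
$$\xi_h(f)=f(s_h,z_h)-\mathbb E_{z\sim\nu_h}f(s_h,z).$$
Let $\Xi(f)$ be the sum of $\xi_h(f)$ over the probe's steps in $I$, halted once its absolute value exceeds $2L+1$. If the probe collects reward $R$, its loss for $f$ is $(R-\Xi(f))^2$.

On a reference trajectory, let $\bar h$ be the $B$-th critical step in $I$, or $t-1$ if there are fewer than $B$. Let $N_I\le B$ count the critical steps in $[u,\bar h]$. Given weights $p$ on $\mathcal F$, the routine **Test**$(I)$ does the following.

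1. Draw $n$ reference trajectories. If their average $N_I$ exceeds $6D$, return (LONG, $p$).
2. For each trajectory, run one probe from $s_u$ and one from each critical step $h\in[u,\bar h]$. At a critical step, a fair coin chooses the first action from $\{a_h,\hat a_h\}$. With $\ell(f)$ the total loss, set $p'(f)\propto p(f)e^{-\beta\eta\ell(f)}$.
3. Draw $n$ new reference trajectories. Let $\widehat T$ be their average of $\mathbb E_{f\sim p'}[1\wedge\sum_{h=u}^{\bar h}\|\bar f-g\|_{s_h}^2]$. Return (PASS, $p'$) if $\widehat T\le21\alpha$, and (FAIL, $p'$) otherwise.

---

**Algorithm 1: BPO.** Start with $p$ uniform on $\mathcal F$.

**Procedure-I (used when $H>d$).** Set $t=H$. While $t>0$, for at most $30d$ phases:

1. Let $g(s,a)$ be the smallest median of $\bar f(s,a)$ under $f\sim p$. Let $\pi$ equal $\pi_g$ before layer $t$ and the frozen policy from layer $t$ on.
2. Set $\mathrm{lo}=-1$, $\mathrm{hi}=t$, and $p^{\rm lo}=p^{\rm hi}=p$.
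3. While $\mathrm{hi}-\mathrm{lo}>1$, run Test$([u,t))$ at $u=\lfloor(\mathrm{lo}+\mathrm{hi})/2\rfloor$. On PASS, store $u$ and the returned weights in $(\mathrm{hi},p^{\rm hi})$. Otherwise store them in $(\mathrm{lo},p^{\rm lo})$.
4. Freeze $\pi_g$ on $[\mathrm{hi},t)$. Set $t=\mathrm{hi}$ and $p\propto\sqrt{p^{\rm lo}p^{\rm hi}}$.

**Procedure-II (used when $H\le d$).** Let $n'=\lceil256w(d+\log(1/\delta))/(\varepsilon\lambda)\rceil$. For $h=H-1,\dots,0$, repeat steps 1 and 2 for $n'$ rounds, then do step 3.

1. Let $g=\mathbb E_{f\sim p}\bar f$. Draw $s\in\mathcal S_h$ by running $\pi_{\rm ref}$. Independently draw $a\sim\pi_{\rm ref}(\cdot|s)$ and $a'\sim\frac12(\pi_{\rm ref}+\pi_g)(\cdot|s)$.
2. Roll out the frozen policy after $(s,a)$ and after $(s,a')$, obtaining $R$ and $R'$. Multiply $p(f)$ by $\exp(-[f(s,a')-f(s,a)-(R'-R)]^2/8)$ and normalize.
3. Freeze, on layer $h$, the average of the $n'$ policies $\pi_g$.

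Return the frozen policy $\hat\pi$, using $\pi_{\rm ref}$ on any unfrozen layer.

---

## 5 Theoretical Analysis

### 5.1 Upper bound

**Assumption 5.1 (Coverage and deviation).** We have $\mu^*(s,a)\le w\,\mu(s,a)$ for all $(s,a)$. Also $\sum_s\mu^*(s)\mathrm{TV}(s)\le\kappa$, where $1\le\kappa\le H$.

The sum is the expected number of proposals that $\pi^*$ must overrule, so $\kappa=H$ always works. The first reset law in the analysis of [1] tilts $\mu$ by $e^{\gamma A}$, where $A\le1$ is the advantage. Its normalizer is at least $1$ by Jensen's inequality, so one may take $w\le e^\gamma w_{\max}(\gamma)$.

**Assumption 5.2 (One realizable advantage).** Some $f^\star\in\mathcal F$ satisfies $\bar f^\star=\bar Q^{\hat\pi}$. The number $k\in[\kappa,H]$ bounds the expected number of steps of a reference trajectory at which $Q^{\hat\pi}(s_h,\cdot)$ is not constant.

As in [1], this condition concerns a policy that the algorithm produces. Its second sentence is vacuous for $k=H$. Appendix A.4 shows that equality up to an inverse-polynomial error is enough.

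**Theorem 5.3.** *Under Assumption 5.1, BPO uses*
$$N=O\Big(L^5\,\frac{\kappa wd}{\varepsilon^2}\,\min\Big\{H,\ d+k,\ d+\frac\kappa\varepsilon\Big\}\Big)$$
*rollouts. Outside an event of probability $\delta$, if its output satisfies Assumption 5.2, then $J(\pi^*)-J(\hat\pi)\le\varepsilon$.*

The last entry of the minimum allows actions to matter at every step. The middle entry gives a horizon-free $\varepsilon^{-2}$ rate when they matter at few steps.

If realizability is known only layer by layer, as it is stated in [1], we apply the theorem to the product class. This gives $\widetilde O(\kappa H^2w\log|\mathcal F|/\varepsilon^2)$, which still improves on (1) in both $H$ and $\varepsilon$. The proof of the theorem is in Appendices A.1–A.4.

### 5.2 Lower bound

**Theorem 5.4.** *Fix integers $K\ge4$, $m\ge1$, $H\ge\kappa\ge2$, and let $\varepsilon\le1/96$. There is a family of MDPs with a common reference policy and a common class $\mathcal F$, with $\log|\mathcal F|=m(\kappa-1)\log K$, such that:*

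1. *an optimal policy satisfies Assumption 5.1 with $w=3K$;*
2. *every policy that BPO can return satisfies Assumption 5.2 with $k=\kappa$;*
3. *every learner using at most $c\,\kappa w\log|\mathcal F|/(\varepsilon^2\log w)$ rollouts is more than $\varepsilon$-suboptimal with probability at least $1/8$ on some member, where $c>0$ is an absolute constant.*

In particular, $H$ cannot simply be deleted from (1), because $\kappa$ may equal $H$. The proof is in Appendix A.5.

## 6 Discussion and Limitations

Our upper and lower bounds differ by the minimum in Theorem 5.3, and we do not close this gap. Procedure-I pays a $d^2$ term, so it improves on Procedure-II only when $H$ exceeds $d$. It also computes weighted medians over $\mathcal F$, and we make no claim about its running time. Our guarantees concern BPO, not the GPO algorithm as implemented.

When each state is an entire prefix, step-wise and trajectory-level concentrability coincide, and bandit analyses already avoid $H$. Our result matters when different trajectories can merge. This includes generation tasks in which the rewards, reference policy and critics depend on the prefix only through a Markov summary. In that case $w$ can be measured on the summary.

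## 7 Conclusion

Under step-wise concentrability, the number of rollouts needed to improve a policy is governed by how often it must be corrected. The horizon enters only logarithmically, and the steps to correct can be found from outcome rewards alone.

## References

[1] J. Yu, Z. Cheng, X. Wu, X. Xing. GPO: Learning from critical steps to improve LLM reasoning. NeurIPS 2025. arXiv:2509.16456.

[2] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML 2002.

[3] J. A. Bagnell, S. Kakade, A. Ng, J. Schneider. Policy search by dynamic programming. NeurIPS 2003.

[4] J. D. Chang et al. Dataset reset policy optimization for RLHF. arXiv:2404.08495.

[5] Z. Mhammedi, D. J. Foster, A. Rakhlin. The power of resets in online reinforcement learning. arXiv:2404.15417.

[6] S. Xi, T. Xie. Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753.

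[7] A. Samanta et al. Credit assignment with resets in language model reasoning. arXiv:2605.25507.

[8] A. Jacq, J. Ferret, O. Pietquin, M. Geist. Lazy-MDPs: Towards interpretable reinforcement learning by learning when to act. AAMAS 2022.

[9] G. Weisz, A. György, C. Szepesvári. Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. NeurIPS 2023.

[10] T. Ren, J. Li, B. Dai, S. S. Du, S. Sanghavi. Nearly horizon-free offline reinforcement learning. arXiv:2103.14077.

[11] Z. Wang, D. Zhou, J. C. S. Lui, W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. ICLR 2025.

[12] A. Huang et al. A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467.

[13] Z. Jia, A. Rakhlin, T. Xie. Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. ICML 2025.

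[14] H.-R. Pan, N. Gürtler, A. Neitz, B. Schölkopf. Direct advantage estimation. arXiv:2109.06093.

[15] G. Weisz, A. György, T. Kozuno, C. Szepesvári. Confident approximate policy iteration for efficient local planning in $q^\pi$-realizable MDPs. NeurIPS 2022.

[16] N. Littlestone, M. Warmuth. The weighted majority algorithm. Information and Computation, 1994.

[17] D. J. Foster, A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML 2020.

[18] Z. Gao et al. Regressing the relative future: Efficient policy optimization for multi-turn RLHF. ICLR 2025.

[19] A. Cohen, T. Hazan, T. Koren. Tight bounds for bandit combinatorial optimization. COLT 2017.

[20] A. Krishnamurthy, G. Li, A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405.

[21] X. Ren, T. Xie. When does trajectory-level supervision permit efficient offline reinforcement learning? arXiv:2606.18531.

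[22] E. Lenglart. Relation de domination entre deux processus. Ann. Inst. H. Poincaré B, 1977.

## A Theory

Unless stated otherwise, expectations over trajectories are under $\pi_{\rm ref}$.

### A.1 From estimation error to regret

At each state, couple $a^*\sim\pi^*(\cdot|s)$ with the proposal $a$ so that $\Pr[a^*\ne a]=\mathrm{TV}(s)$. We drop the argument $s$ when it is clear. Assumption 5.1 gives
$$\mu^*(s)\le w\mu(s),\qquad \mu^*(s)\,\mathbb E\,y(a^*)\le w\mu(s)\,\mathbb E\,y(a)\quad\text{for every }y\ge0.\tag2$$
For any function $y$ and actions $a,b$, we also have
$$|y(b)-y(a)|\le\lambda\mathbf 1[b\ne a]+(y(b)-y(a))^2/(4\lambda).\tag3$$

**Lemma 1.** *For any functions $g,q$ and any state $s$, with $\hat a$ defined by $g$,*
$$\mu^*(s)\,\mathbb E[q(a^*)-q(\hat a)]\le2\lambda\mu^*(s)\mathrm{TV}(s)+\frac{3w}{2\lambda}\mu(s)\|g-q\|_s^2 .$$

*Proof.* Let $e=g-q$, so that
$$q(a^*)-q(\hat a)=[g(a^*)-g(\hat a)]+[e(\hat a)-e(a)]+[e(a)-e(a^*)].$$
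By the definition of $\hat a$, the first bracket is at most $\lambda\mathbf 1[a^*\ne a]-\lambda\mathbf 1[\hat a\ne a]$. Applying (3) to the other two bounds the total by
$$2\lambda\mathbf 1[a^*\ne a]+\frac{2e(\hat a)^2+4e(a)^2+2e(a^*)^2}{4\lambda}.$$
Now use (2). ∎

A sample of horizon-free size can miss rare trajectories on which the critic errs at all $H$ steps. We will therefore control only the total error truncated at $1$. The next lemma shows that this suffices.

**Lemma 2.** *Let $|g|\le1$ and $e=g-\bar Q^{\pi_g}$. If $\mathbb E[1\wedge\sum_h\|e\|_{s_h}^2]\le\mathcal E$, then*
$$J(\pi^*)-J(\pi_g)\le4\lambda\kappa+30w\mathcal E/\lambda .$$

*Proof.* Put $c(s)=\|e\|_s^2/8\in[0,1]$. For $s\in\mathcal S_h$, define
$$\phi(s)=1-\mathbb E\Big[\prod_{j\ge h}(1-c(s_j))\,\Big|\,s_h=s\Big],\qquad \psi(s,a)=\mathbb E[\phi(s_{h+1})\mid s,a],$$
with $\phi(s_H)=0$. Let $\psi(s)=\mathbb E_{a\sim\pi_{\rm ref}}\psi(s,a)$. Then $\phi-\psi=c(1-\psi)\ge0$. Telescoping gives
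$$\sum_s\mu(s)(\phi(s)-\psi(s))=\mathbb E\phi(s_0)\le\mathcal E .$$
Outside $\mathcal B=\{\phi>1/2\}$ we have $\phi-\psi\ge c/2$. Hence
$$\sum_{s\notin\mathcal B}\mu(s)\|e\|_s^2\le16\mathcal E.\tag4$$
Next, $\mathrm{Var}_{\pi_{\rm ref}}\psi(s,\cdot)\le\mathbb E[\phi(s_{h+1})^2|s]-\psi(s)^2$. Summing and shifting the layer index gives
$$\sum_s\mu(s)\mathrm{Var}_{\pi_{\rm ref}}\psi(s,\cdot)\le\sum_s\mu(s)(\phi(s)^2-\psi(s)^2)\le2\mathcal E.$$

Under $\pi^*$, the expected increment of $\phi$ at $s$ is at most $\mathbb E|\psi(s,a^*)-\psi(s,a)|$. By (2) and (3), this quantity multiplied by $\mu^*(s)$ is at most
$$\lambda\mu^*(s)\mathrm{TV}(s)+(w/\lambda)\,\mu(s)\mathrm{Var}_{\pi_{\rm ref}}\psi(s,\cdot).$$
Let $\tau$ be the first time in $\mathcal B$, or $H$ if there is none. It follows that
$$\tfrac12{\Pr}_{\pi^*}[\tau<H]\le\mathbb E_{\pi^*}\phi(s_\tau)\le\mathcal E+\lambda\kappa+2w\mathcal E/\lambda.\tag5$$

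Let $\pi'$ follow $\pi^*$ before $\tau$ and $\pi_g$ from $\tau$ on. Then $J(\pi^*)-J(\pi')\le\Pr_{\pi^*}[\tau<H]$. Telescoping values, as in the performance difference lemma [2], gives
$$J(\pi')-J(\pi_g)=\mathbb E_{\pi^*}\sum_{h<\tau}\big[Q^{\pi_g}(s_h,a_h^*)-V^{\pi_g}(s_h)\big].$$
The bound in Lemma 1 is nonnegative, so we may sum it over all $s\notin\mathcal B$. By (4), the last display is at most $2\lambda\kappa+24w\mathcal E/\lambda$. Adding twice (5) finishes the proof. ∎

### A.2 What the probes reveal

We need a standard comparison of Lenglart type [22].

**Lemma 3.** *Let $X_i\ge0$ be a finite adapted sequence, with conditional means $X_i'$ given the past. Then $\mathbb E[1\wedge\sum X_i]\le2\,\mathbb E[1\wedge\sum X_i']$. If $X_i\le c$, then also $\mathbb E[1\wedge\sum X_i']\le(2+c)\,\mathbb E[1\wedge\sum X_i]$.*

*Proof.* For the first claim, keep the indices $i$ with $\sum_{j\le i}X'_j\le1$. This choice is predictable, so the kept $X_i$ have expected sum at most $\mathbb E[1\wedge\sum X'_i]$. The same quantity bounds the probability that some index is dropped.

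For the second claim, keep the indices with $\sum_{j<i}X_j<1$. The kept $X_i$ sum to at most $(1+c)(1\wedge\sum X_i)$, and the kept $X_i'$ have the same expected sum. Some index is dropped with probability at most $\mathbb E[1\wedge\sum X_i]$. ∎

Here and in Appendix A.3, fix one call Test$(I)$ and condition on everything before it. Put $q=\bar Q^\pi$, which need not come from $\mathcal F$. Define
$$\rho(e)=\mathbb E\Big[1\wedge\sum_{h=u}^{\bar h}\|e\|_{s_h}^2\Big],\qquad\text{so that}\qquad\rho(e+e')\le2\rho(e)+2\rho(e').$$
For the analysis, imagine that all three steps of the test are run even if it returns LONG. Since $n$ and $B$ are polynomial in $L,H,w,d,1/\varepsilon$, a large $C_0$ ensures
$$n(B+1)H^24^{-L}\le e^{-L}\le\alpha,\qquad150\,d\lceil\log_2(H+1)\rceil e^{-L}\le\delta.\tag6$$
Call a probe *regular* if all partial sums of its $\xi_h(q)$ lie in $(-2L,2L)$.

**Lemma 4.** *The event $\mathcal G$ that all probes are regular has probability at least $1-e^{-L}$. For every $f\in\mathcal F$,*
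$$\mathbb E\big[\mathbf 1_{\mathcal G}\,e^{-\eta(\ell(f)-\ell(q))}\big]\le\exp\big(1-\eta n\,\rho(\bar f-q)/3000\big).$$

*Proof.* Let $e=\bar f-q$. In Steps 1 and 2 we consider one probe, conditioned on its reset point.

*Step 1: regularity.* Each $\xi_h(q)$ is the increment of the Doob martingale of $R\in[0,1]$ when $z_h$ is revealed. After any stopping time, the remaining sum of these increments therefore has conditional variance at most $1/4$.

Cut the sequence whenever the sum since the last cut reaches $1$ in absolute value. By Kolmogorov's maximal inequality, each further cut has conditional probability at most $1/4$. Each piece contributes less than $2$, so an irregular probe has at least $L$ cuts. Thus the event $G$ that this probe is regular satisfies $\Pr[G^c]\le4^{-L}$. A union bound and (6) give the first claim.

*Step 2: one probe.* Let $\Xi^\circ=\sum_h\xi_h(q)$ without halting, and let $Z=\Xi(f)-\Xi^\circ$. On $G$, the excess loss of $f$ over $q$ is
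$$\Delta=Z^2-2Z(R-\Xi^\circ).$$
The conditional mean of $R-\Xi^\circ$ given the history through $z_h$ does not depend on $z_h$. The increment of $Z$ at step $h$ is centered over $z_h$. Hence $\mathbb E[Z(R-\Xi^\circ)]=0$.

On $G$ we have $|Z|\le6L$ and $|\Delta|\le8L|Z|$, so $\eta|\Delta|\le1$ and $\eta^2\Delta^2\le\eta Z^2/2$. We always have $|Z|\le2H$ and $|R-\Xi^\circ|\le2H$. Using $e^{-y}\le1-y+y^2$ for $|y|\le1$, we get
$$\mathbb E[\mathbf 1_Ge^{-\eta\Delta}]\le1-\tfrac\eta2\mathbb E[\mathbf 1_GZ^2]+8\eta H^24^{-L}.$$

Define $\omega=\mathbb E[1\wedge\sum_h\mathrm{Var}_{\nu_h}e(s_h,\cdot)]$, summing over the probe's steps in $I$. The increments of $Z$ are orthogonal and equal $\xi_h(e)$ until $\Xi(f)$ halts. On $G$, halting forces $|Z|\ge1$. So
$$\omega\le\mathbb EZ^2+\Pr[\Xi(f)\text{ halts}]\le2\,\mathbb E[\mathbf 1_GZ^2]+5H^24^{-L}.$$
Combining the last two displays gives
$$\mathbb E[\mathbf 1_Ge^{-\eta\Delta}]\le\exp(-\eta\omega/4+H^24^{-L}).\tag7$$

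*Step 3: the probes cover the reference trajectory.* Let $\omega_0,\dots,\omega_{N_I}$ be the values of $\omega$ at the reset points of one reference trajectory. We claim that
$$\rho(e)\le336\,\mathbb E\Big[1\wedge\sum_j\omega_j\Big].\tag8$$
Put
$$X_h=e(s_h,\hat a_h)-e(s_h,a_h),\qquad v_h=\mathrm{Var}_{\pi}e(s_h,\cdot),\qquad Y_h=v_h+X_h^2\le5.$$
Condition on $s_h$. Since $\mathbb Ee(a_h)=0$, we have $\mathbb Ee(\hat a_h)^2\le v_h+\mathbb EX_h^2$ and $\mathbb Ee(a_h)^2\le2v_h+2\mathbb EX_h^2$. Thus $\|e\|_{s_h}^2\le3\,\mathbb E[Y_h|s_h]$. The event $\{h\le\bar h\}$ is determined before $a_h$ is drawn, so Lemma 3 gives
$$\rho(e)\le21\,\mathbb E\Big[1\wedge\sum_{h=u}^{\bar h}Y_h\Big].$$

Let $\tau_1<\tau_2<\cdots$ be the critical steps in $I$, and read a missing one as $t-1$. Define
$$U_0=\sum_{h=u}^{\tau_1}v_h,\qquad U_j=X_{\tau_j}^2+\sum_{h=\tau_j+1}^{\tau_{j+1}}v_h\quad(1\le j\le N_I).$$
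Then $\sum_{h=u}^{\bar h}Y_h\le\sum_jU_j$.

For $j\ge1$, probe $j$ starts with $a_{\tau_j}$ with probability $1/2$. In that case its states, up to and including its next critical step, have the same law as those of the reference trajectory. Its first step contributes variance $X_{\tau_j}^2/4$. Therefore
$$\omega_j\ge\tfrac18\,\mathbb E[1\wedge U_j\mid\text{history up to reset point }j].$$
The same holds for $j=0$, where there is no coin. Applying Lemma 3 to the variables $1\wedge U_j$ proves (8), since $21\cdot2\cdot8=336$.

*Step 4: all probes.* Given the reference trajectories, the probes are independent, so the bounds (7) multiply. By (8),
$$\mathbb E\exp\Big(-\frac\eta4\sum_j\omega_j\Big)\le1-\frac\eta8\,\mathbb E\Big[1\wedge\sum_j\omega_j\Big]\le e^{-\eta\rho(e)/3000}.$$
Take the product over the $n$ trajectories and use (6). ∎

### A.3 Guarantees for one test

Define the *progress* of the test by
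$$P=-\log\mathbb E_{f\sim p}\,e^{-\beta\eta(\ell(f)-\ell(q))}.$$
If $\bar f^\star=q$ on the layers of $I$, then $\ell(f^\star)=\ell(q)$, and so $p'(f^\star)=e^Pp(f^\star)$.

**Lemma 5.** *With probability at least $1-5e^{-L}$:*

1. *PASS implies $P\ge-0.01$ and $\rho(g-q)\le\alpha(87+2P)$;*
2. *FAIL implies $P\ge0.1$;*
3. *LONG implies $\mathbb EN_I\ge2.5D$.*

*Proof.* Put $x(f)=\rho(\bar f-q)/\alpha$. By Lemma 4, the choice of $n$, and Markov's inequality, with probability at least $1-2e^{-L}$,
$$\mathbb E_{f\sim p}\exp\big(-\eta(\ell(f)-\ell(q))+x(f)/\beta\big)\le e^{L+1}.$$
Raise the integrand to the power $\beta$. Jensen's inequality gives $\mathbb E_{p'}e^x\le e^{P+0.01}$, and so
$$0\le\mathbb E_{p'}x\le P+0.01.\tag9$$
Hölder's inequality with exponents $1/\beta$ and $1/(1-\beta)$ gives
$$e^{-P}\le e^{0.01}\big(\mathbb E_pe^{-x/(1-\beta)}\big)^{1-\beta}\le e^{0.01}\big(\mathbb E_pe^{-x}\big)^{1/2}.\tag{10}$$

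Let $\widehat y$ be the average of $n$ i.i.d. variables in $[0,1]$ with mean $y$. By Chernoff's method, each of $\widehat y\le2y+L/n$ and $y\le2\widehat y+2L/n$ fails with probability at most $e^{-L}$. Our parameters satisfy $2L/n\le\alpha$. They also satisfy $BL/n\le D$, because $\Lambda\ge\kappa$ and $\kappa/(\varepsilon\lambda)=1/(8\lambda^2)$.

Put $T=\mathbb E_{p'}\rho(\bar f-g)$. With probability at least $1-3e^{-L}$, we then have $\widehat T\le2T+\alpha$ and $T\le2\widehat T+\alpha$, and the average of $N_I$ is at most $2\,\mathbb EN_I+D$. The last inequality proves claim 3.

On PASS, $T\le43\alpha$. By (9), $\rho(g-q)\le2T+2\alpha(P+0.01)$, which proves claim 1.

On FAIL, $10\alpha<T\le2\rho(g-q)+2\alpha(P+0.01)$. Suppose $P<0.1$. Then $\rho(g-q)\ge4\alpha$. Let
$$e_f=(g-q)\,\mathbf 1\big[|\bar f-q|\ge|g-q|\big].$$
Since $g$ is a median, at each $(s,a)$ the indicator has $p$-probability at least $1/2$.

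On a given trajectory, let $S_f\le S$ be the untruncated sums in $\rho(e_f)$ and $\rho(g-q)$. Then $\mathbb E_pS_f\ge S/2$, and $1\wedge S_f\ge(S_f/S)(1\wedge S)$ when $S>0$. So $\rho(e_f)$ lies in $[0,\rho(g-q)]$ and has $p$-mean at least $\rho(g-q)/2$. With $p$-probability at least $1/3$, it is therefore at least $\rho(g-q)/4\ge\alpha$, and in that case $x(f)\ge1$. By (10),
$$P\ge-0.01-\tfrac12\log\big(\tfrac23+\tfrac1{3e}\big)>0.1.$$
This contradiction proves claim 2. ∎

We next show that an accurate critic marks few steps as critical. Let $J_h$ be the expected return of following $\pi_{\rm ref}$ before layer $h$ and $\pi$ from layer $h$ on. Let $k_I$ be the expected number of steps in $I$ at which $q(s_h,\cdot)$ is not constant.

**Lemma 6.** *Let $e=g-q$ and $\rho^+=\rho(e)+e^{-L}$. Then*
$$\mathbb E\Big[1\wedge\sum_{h\in I}\|e\|_{s_h}^2\Big]\le\rho^+,\qquad \mathbb EN_I\le\min\Big\{\frac2\lambda(J_u-J_t),\ k_I\Big\}+2B\rho^+ .$$

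*Proof.* Let $\sigma$ be the first $h\ge u$ such that $h>\bar h$ or $\sum_{j=u}^h\|e\|_{s_j}^2>1$. Whether $h<\sigma$ is known before $a_h$ is drawn, and $\Pr[\sigma\le\bar h]\le\rho(e)$. Let $N'$ count the critical steps in $[u,\sigma)$.

Put $\Gamma_h=q(s_h,\hat a_h)-q(s_h,a_h)$ and $X_h=e(s_h,\hat a_h)-e(s_h,a_h)$. At a critical step, $\Gamma_h+X_h>\lambda$. At any other step, both vanish. Hence
$$\mathbf 1[h\text{ is critical}]\le2\Gamma_h/\lambda+X_h^2/\lambda^2,\qquad\mathbb E[X_h^2|s_h]\le2\|e\|_{s_h}^2 .$$
Let $W_h\in[0,1]$ be $V^\pi(s_h)$ plus the reward collected before step $h$. Then $\mathbb EW_h=J_h$. Given the history up to $s_h$, the variables $\Gamma_h$ and $W_h-W_{h+1}$ have the same mean. Optional stopping gives
$$\mathbb EN'\le\frac2\lambda\mathbb E[W_u-W_\sigma]+\frac{2\rho(e)}{\lambda^2}.\tag{11}$$

Started at any later stopping time, the same argument bounds the conditional expectation of the remaining count by $2/\lambda+2/\lambda^2\le4/\lambda^2$. So each further group of $\lceil8/\lambda^2\rceil$ critical steps is completed with conditional probability at most $1/2$. This gives $\Pr[N'=B]\le2^{-2L}\le e^{-L}$.

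Unless $N'=B$, either $\bar h=t-1$ or the error sum already exceeds $1$ by step $\bar h$. In both cases, extending the sum to all of $I$ leaves its truncation unchanged. This proves the first claim, and it also shows $\Pr[\sigma<t]\le\rho^+$.

Consequently $\mathbb EW_\sigma\ge J_t-\rho^+$, which we substitute in (11). Separately, a critical step at a state with constant $q$ has $X_h^2>\lambda^2$, so $\mathbb EN'\le k_I+2\rho(e)/\lambda^2$. The second claim follows from these two bounds, since $\mathbb EN_I\le\mathbb EN'+B\rho(e)$ and $4/\lambda^2\le B$. ∎

### A.4 Proof of Theorem 5.3

**Procedure-I.** There are at most $30d\lceil\log_2(H+1)\rceil$ tests, and each uses at most $n(3+6D)$ rollouts. The total is
$$O(Ln(d+\Lambda))=O\big(L^5\kappa wd(d+\Lambda)/\varepsilon^2\big).$$
Since $d<H$, we have $d+\Lambda\le2\min\{H,d+\Lambda\}$, which gives the stated count.

By (6), the conclusions of Lemma 5 hold for all tests with probability at least $1-\delta$. This event was obtained without realizability. Work on it, and suppose Assumption 5.2 holds.

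*Total progress.* Let $M\le30d$ be the number of phases. In each phase, let $P^{\rm lo}$ and $P^{\rm hi}$ be the progress of the two stored tests. Take the value to be $0$ if the test was LONG or no test was stored.

The function $Q^\pi$ on layers $h\ge\mathrm{lo}$ depends only on the policy on layers $h\ge\mathrm{lo}+1=\mathrm{hi}$. Those layers are frozen at the end of the phase. So $q=\bar Q^{\hat\pi}=\bar f^\star$ on both stored windows.

By Cauchy–Schwarz, $\sum_f\sqrt{p^{\rm lo}(f)p^{\rm hi}(f)}\le1$. The phase therefore multiplies $p(f^\star)$ by at least $e^{(P^{\rm lo}+P^{\rm hi})/2}$. As $p(f^\star)$ starts at $1/|\mathcal F|$ and never exceeds $1$,
$$\sum_{\text{phases}}(P^{\rm lo}+P^{\rm hi})\le2d.\tag{12}$$

*Total error.* Let $\mathcal E$ be the sum of $\rho^+$ over the nonempty frozen windows. Each $P^{\rm lo}$ is nonnegative, so Lemma 5, (6) and (12) give
$$\mathcal E\le\alpha(88M+4d)\le\frac{\varepsilon\lambda}{60Lw}.\tag{13}$$

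*Termination.* Let $M_{\rm F}$ and $M_{\rm L}$ count the phases whose test at $\mathrm{lo}$ returned FAIL and LONG, respectively. Any other phase has $\mathrm{lo}=-1$ and ends the sweep. By Lemma 5 and (12),
$$M_{\rm F}\le20d+0.1M.$$

Removing one layer from a window lowers $N_I$ by at most $1$. So in a LONG phase, the frozen window has $\mathbb EN_I\ge2.5D-1\ge D$. Now sum Lemma 6 over the frozen windows. The terms $J_u-J_t$ all refer to $\hat\pi$, so they telescope. Using (13) and $B\le18L/\lambda^2$,
$$DM_{\rm L}\le\min\{2/\lambda,k\}+2B\mathcal E\le16\Lambda+5\kappa\le21\Lambda .$$
Thus $M_{\rm L}\le3d$. It follows that $M\le23d+0.1M+1$, so $M<30d$. The sweep therefore ends with $t=0$.

*Accuracy.* Join the functions $g$ of the frozen windows into one function, so that $\hat\pi=\pi_g$. By Lemma 6 and the subadditivity of $y\mapsto1\wedge y$, the hypothesis of Lemma 2 holds with $\mathcal E$. By (13),
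$$J(\pi^*)-J(\hat\pi)\le4\lambda\kappa+30w\mathcal E/\lambda\le\varepsilon .$$

**Procedure-II.** It uses at most $3n'H$ rollouts, which is within the stated count because $H\le d$.

Let $q=\bar Q^{\hat\pi}$. Its values on layer $h$ are determined before the rounds for that layer begin. In round $i$, let $g_i$ be the current function and $e_i=g_i-q$. Let $\Delta_i$ be the squared error of $g_i(a')-g_i(a)$ in predicting $R'-R$, minus that of the conditional mean $q(a')-q(a)$.

The map $y\mapsto e^{-y^2/8}$ is concave on $[-2,2]$. Under Assumption 5.2, round $i$ therefore multiplies $p(f^\star)$ by at least $e^{\Delta_i/8}$. Hence $\sum_i\Delta_i\le8d$.

Because $e_i$ is centered under $\pi_{\rm ref}$,
$$v_i:=\mathbb E[\Delta_i\mid\text{past}]=\mathbb E(e_i(a')-e_i(a))^2\ge\tfrac12\sum_{s\in\mathcal S_h}\mu(s)\|e_i\|_s^2 .$$
Also $|\Delta_i|\le4$ and $\mathbb E[\Delta_i^2\mid\text{past}]\le16v_i$, so $\mathbb E[e^{-\Delta_i/32}\mid\text{past}]\le e^{-v_i/64}$. By Markov's inequality, with probability at least $1-\delta$,
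$$\sum_iv_i\le2\sum_i\Delta_i+64\log(1/\delta).$$
Apply Lemma 1 to each $g_i$, average within each layer, and sum over states. The performance difference lemma gives
$$J(\pi^*)-J(\hat\pi)\le2\lambda\kappa+\frac{192\,w\,(d+\log(1/\delta))}{\lambda n'}\le\varepsilon.\qquad∎$$

**Remark.** It suffices that $|\bar f^\star-\bar Q^{\hat\pi}|\le1/(2HN)$, where $N$ is the rollout bound. On a regular probe, $\Xi(f^\star)$ then does not halt, and its loss differs from that of $q$ by at most $8L/N$. The left side of (12) is then at most $2\log|\mathcal F|+1\le2d$. In Procedure-II, the bound on $\sum_i\Delta_i$ becomes $8\log|\mathcal F|+4\le8d$. Realizability is used nowhere else.

### A.5 Proof of Theorem 5.4

**Construction.** Let $\kappa_0=\kappa-1$ and $\Delta_0=8\varepsilon/\kappa_0$. Let $\mathcal A=[K]$, and let $\pi_{\rm ref}$ be uniform. The parameter is $\theta\in[K]^{\kappa_0\times m}$.

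Layer $0$ has one state. There, action $1$ draws a hidden integer $z$ uniformly from $[-\kappa_0,\kappa_0]$. Every other action draws it uniformly from $[-2\kappa_0,2\kappa_0]$.

At each layer $h=1,\dots,\kappa_0$, a fresh uniform context $x\in[m]$ appears. Playing $\theta_{h,x}$ adds $1$ to $z$, and other actions leave $z$ unchanged. After layer $\kappa_0$, the reward is Bernoulli with mean $\frac12+\Delta_0z\in[\frac14,\frac34]$. Any remaining layers have a single state and no reward.

The observed state is $(h,x,o)$. In each layer, a secret partition splits a set of labels into classes of size $\Omega$, one for each integer in $[-3\kappa_0,3\kappa_0]$. The label $o$ is uniform in the class of the current $z$. The family consists of all choices of $\theta$ and of the partitions, for a large $\Omega$ chosen below.

**Assumptions.** Let $\pi^*$ play action $1$, then always play $\theta_{h,x}$, and follow $\pi_{\rm ref}$ on the remaining layers. It is optimal, has value $\frac12+8\varepsilon$, and deviates at no more than $\kappa$ steps. Every policy has value at least $\frac12$.

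Under $\pi^*$, each value of $z$ has probability at most $1/(2\kappa_0+1)$, and $z\in[-\kappa_0,2\kappa_0]$. Under $\pi_{\rm ref}$, the number of increments lies in $[0,\kappa_0]$ and is independent of the initial $z$. So each such value has probability at least $\frac34\cdot\frac1{4\kappa_0+1}$. The state ratio is at most $3$, and $w=3K$ is valid.

Let $\mathcal F$ consist of the functions $f_\theta((h,x,o),a)=\Delta_0\mathbf 1[a=\theta_{h,x}]$, extended by zero to the other layers. If $\pi$ ignores $o$, then $Q^\pi-f_\theta$ does not depend on the action. Every output of BPO ignores $o$, so claim 2 holds.

**Removing the labels.** Draw $\theta$ and the partitions uniformly. Consider a learner that uses at most $N$ rollouts, followed by one test episode of its output. Condition on all earlier labels and their classes. A new label repeats an old one with probability at most $N/\Omega$, and otherwise it is uniform among the unused labels.

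For $\Omega$ large enough, the experiment is thus within total variation $\varepsilon/10$ of an ideal one in which all labels are independent noise. In the ideal experiment, we also reveal each initial $z$. Then only the rewards depend on $\theta$. The mean of each reward is determined by $\theta$ and by the known path from layer $0$, including any prefix inherited through resets.

**Information bound.** Fix $(h,x)$ and all other coordinates of $\theta$. Let $\mathbb P_a$ be the ideal law when $\theta_{h,x}=a$, and let $\mathbb P_0$ be the law when no action at $(h,x)$ increments $z$. Let $N_{h,x}$ count the rewards observed on paths through $(h,x)$. Let $\hat\theta_{h,x}$ be the action of the output policy at layer $h$ of a test episode conditioned on context $x$.

Put $n_0=4N/m$, and stop the learner just before $N_{h,x}$ would exceed $n_0$. A reward contributes to $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)$ only if its path plays $a$ at $(h,x)$, and then it contributes at most $16\Delta_0^2/3$. For the stopped experiment, these divergences sum over $a$ to at most $16\Delta_0^2n_0/3$. Pinsker's and Jensen's inequalities give
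$$\frac1K\sum_a\mathbb P_a\big[\hat\theta_{h,x}=a,\ N_{h,x}\le n_0\big]\le\frac1K+\sqrt{\frac{8\Delta_0^2n_0}{3K}} .$$
The right side is at most $1/2$ whenever
$$N\le\frac{3mK}{512\Delta_0^2}=\frac{3}{2^{15}}\cdot\frac{\kappa_0K\log|\mathcal F|}{\varepsilon^2\log K}.$$
The budget in claim 3 meets this condition for a small enough $c$.

Since $\sum_xN_{h,x}\le N$, at most a quarter of the contexts in each layer have $N_{h,x}>n_0$. Averaging over $\theta$ and $x$, the output plays the correct action with probability at most $3/4$ at each layer. Its expected suboptimality is thus at least $\kappa_0\Delta_0/4=2\varepsilon$ in the ideal experiment, and at least $1.9\varepsilon$ on some member of the family. Suboptimality never exceeds $8\varepsilon$, so on that member it exceeds $\varepsilon$ with probability at least $0.9/7>1/8$. ∎
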